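\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Small-time stabilization of cascaded systems:\\ how many integrators can be added?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the number of integrators that can be placed before the scalar input of a control system without losing small-time stabilizability by continuous stationary feedback. For a homogeneous system of degree $\kappa<0$ whose input has weight $r_0$, the backstepping theorem of d'Andr\'ea-Novel, Coron and Perruquetti allows $j$ integrators as long as $r_0+j\kappa>0$. We show that this bound disappears when the homogeneous system is Lipschitz in the state, or H\"older above an explicit threshold. Brockett's necessary condition is then sufficient, and any number of integrators can be added, with bounded feedback laws which stabilize globally, and locally in small time. A local version holds for Lipschitz systems having an onto homogeneous approximation of negative degree. Just outside these hypotheses the bound can be exact. This happens for some homogeneous systems at the H\"older threshold, and for a family of planar polynomial systems which contains, for every $k$, a system accepting exactly $k$ integrators.
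\end{abstract}

\section{Introduction}
We study control systems $\dot x=f(x,y)$ with a scalar input $y$, together with the cascades
\begin{equation}\label{cascade}
(\Sigma_j)\qquad \dot x=f(x,y),\quad y^{(j)}=v .
\end{equation}
In order to stabilize the slider in small time, d'Andr\'ea-Novel, Coron and Perruquetti \cite{ACP} proved a backstepping theorem for homogeneous systems of degree $\kappa<0$. Each integrator lowers the weight of the control by $|\kappa|$, and this weight must stay positive. If $y$ has weight $r_0$, their recursion therefore requires
\begin{equation}\label{bound}
r_0+j\kappa>0 .
\end{equation}
We ask whether \eqref{bound} is a limitation of the method or of the system.

Suppose that $f$ is homogeneous of negative degree and that each $f_i$ is H\"older in $x$ with an exponent larger than $1+\kappa/r_i$, where $r_i$ is the weight of $x_i$. This covers all Lipschitz systems. Then \eqref{bound} plays no role, and Brockett's condition alone makes every $\Sigma_j$ stabilizable in small time (Theorem~\ref{thm:hom}). The reason is that such a system always has a chain of power integrators as a homogeneous approximation, for arbitrarily large weights. On the other hand, \eqref{bound} is the exact answer for certain systems at the H\"older threshold (Proposition~\ref{prop:holder}). It is also exact for certain polynomial systems whose homogeneous approximation violates Brockett's condition (Corollary~\ref{cor:k}).

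Section~\ref{sec:prelim} fixes the definitions and discusses earlier work. Section~\ref{sec:hom} treats homogeneous systems and their perturbations, and Section~\ref{sec:planar} the planar polynomial family.

\section{Cascaded systems and stabilizability properties}\label{sec:prelim}
\subsection{Definitions}
Throughout, $f:\R^n\times\R\to\R^n$ is continuous and $f(0,0)=0$. The state of $\Sigma_j$ is $X=(x,y,\dots,y^{(j-1)})\in\R^{n+j}$, and in $\Sigma_0$ the control is $y=v$. A \emph{feedback law} is a continuous map $X\mapsto v(X)$ with $v(0)=0$. Closed-loop solutions need not be unique, and our statements apply to all of them. We write $\{t\}^\alpha:={\rm sign}(t)|t|^\alpha$.

\begin{definition}[\cite{ACP}]
The origin is \emph{small-time stable} if, for every $\varepsilon>0$, there is $\eta>0$ such that $|X(0)|<\eta$ implies $|X(t)|<\varepsilon$ for $t\ge0$ and $X(t)=0$ for $t\geq\varepsilon$. A system is \emph{small-time stabilizable} if some feedback law achieves this.
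\end{definition}

We set $x_0:=y$ and regard $f$ as a function of $\xi=(x_0,\dots,x_n)$. For positive weights $r=(r_0,\dots,r_n)$, let $\Lambda_r(\lambda,\xi):=(\lambda^{r_0}\xi_0,\dots,\lambda^{r_n}\xi_n)$.

\begin{definition}
A continuous map $f^0$ is an \emph{$r$-homogeneous approximation of degree $\kappa$} of $f$ if, for $1\le i\le n$,
\begin{equation}\label{approx}
\lambda^{-r_i-\kappa}f_i(\Lambda_r(\lambda,\xi))\to f^0_i(\xi)\quad\text{as }\lambda\to0^+,
\end{equation}
uniformly on compact sets. If $f=f^0$, then $f$ is \emph{$r$-homogeneous} of degree $\kappa$.
\end{definition}

As in \cite{ACP}, we assume $\kappa<0$ and $r_i+\kappa>0$ for $1\le i\le n$. After dividing the weights by $|\kappa|$ we have $\kappa=-1$, and \eqref{bound} reads $j<r_0$.

\subsection{Stabilizability properties}
\begin{theorem}[Brockett \cite{Brockett}, see {\cite[Theorem 11.1]{CoronBook}}]\label{thm:brockett}
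If a feedback law makes the origin of $\Sigma_0$ locally asymptotically stable, then
\begin{equation}\label{brockett}
f\text{ maps every neighborhood of }0\in\R^{n+1}\text{ onto a neighborhood of }0\in\R^n .
\end{equation}
\end{theorem}

Applying this theorem to $\Sigma_j$ and projecting, we see that \eqref{brockett} is also necessary for the stabilization of $\Sigma_j$.

Adding an integrator preserves asymptotic stabilizability for analytic systems with $n=1$ \cite{DMK}. It also does so for homogeneously stabilizable systems when the new control has positive weight \cite{CoronPraly}. Explicit feedback laws are given in \cite{MorinSamson} and, through the desingularization of \cite{PAC}, in \cite[Theorem 3.2 and Remark 3.4]{ACP}. These homogeneous constructions keep the weights of the original system, so they stop at \eqref{bound}. In general, a stabilizable homogeneous system need not have a homogeneous stabilizer \cite{SA}.

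Chains of power integrators can be stabilized in finite time \cite{CoronPraly,Hong}. Their feedforward perturbations are handled by nested saturations \cite{Teel,TT,DQL}. In those works the chain and the growth of the perturbation are hypotheses. We shall deduce both from \eqref{brockett}.

Finally, small-time local controllability can depend on the number of derivatives of the control that are required to be small \cite{BM,Marbach}. The obstruction in Section~\ref{sec:planar} uses the interpolation method of these works. Their model example \cite[Example 1.2]{Marbach} violates \eqref{brockett}, so no feedback law stabilizes it. For us, the main work is to construct feedback laws right up to the obstruction.

\section{Small-time stabilization of homogeneous cascaded systems}\label{sec:hom}
\begin{theorem}\label{thm:hom}
Let $f$ be $r$-homogeneous of degree $-1$. Assume that, near the origin and for $1\le i\le n$,
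\begin{equation}\label{holder}
|f_i(x,y)-f_i(x',y)|\le C|x-x'|^{\alpha_i}\quad\text{with }\alpha_i>1-1/r_i .
\end{equation}
Then the following properties are equivalent.
\begin{itemize}
\item[(a)] $f$ satisfies Brockett's condition \eqref{brockett}.
\item[(b)] $f$ is onto.
\item[(c)] For some $j\geq0$, a feedback law makes the origin of $\Sigma_j$ locally asymptotically stable.
\item[(d)] For every $j\ge0$ and every $M>0$, a feedback law with $|v|\le M$ makes the origin of $\Sigma_j$ globally asymptotically stable and small-time stable.
\item[(e)] A feedback law $\bar y$, homogeneous of degree $r_0$ and with $\{\bar y\}^l$ of class $C^1$ for some $l>0$, makes the origin of $\Sigma_0$ globally asymptotically stable and small-time stable.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:loc}
Assume that $f$ is Lipschitz in $x$ near the origin, uniformly in $y$, and has a homogeneous approximation of negative degree which is onto. Then $\Sigma_j$ is small-time stabilizable for every $j\geq 0$.
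\end{theorem}

\begin{remark}
Property (e) is the hypothesis of \cite[Theorem 3.2]{ACP}. Under \eqref{holder}, it thus reduces to surjectivity, and \eqref{bound} can be dropped. For instance, $\dot x_1=y$, $\dot x_2=x_1^3+y^6$ has weights $(r_0,r_1,r_2)=(1,2,7)$. Condition \eqref{bound} does not allow a single integrator, while Theorem~\ref{thm:hom} allows any number.
\end{remark}

\begin{remark}
Both the negative degree and the scalar input are needed. The system $\dot x=x+y^2$ has degree $0$, is onto, and is not stabilizable. The system $\dot x=y^2$ with $x,y\in\mathbb C$ has negative degree and is onto, but it violates the degree condition of \cite{Coron90}.
\end{remark}

\subsection{Reduction to a chain of power integrators}
\begin{lemma}\label{lem:structure}
Let $f$ satisfy the hypotheses of Theorem~\ref{thm:loc}, or those of Theorem~\ref{thm:hom} together with (b). After permuting $x_1,\dots,x_n$ and changing some of their signs, the following hold, with $p_i:=(r_i-1)/r_{i-1}$.
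\begin{itemize}
\item[(i)] $f_i^0$ depends only on $x_0,\dots,x_{i-1}$. Its restriction $h_i$ to the $x_{i-1}$-axis satisfies
\begin{equation}\label{hi}
h_i(t)=|t|^{p_i}h_i({\rm sign}\,t),\qquad h_i(-1)<0<h_i(1).
\end{equation}
\item[(ii)] Choose any $r_0'>r_0$ and set $r_i':=1+p_ir'_{i-1}$. Then $(h_1(x_0),\dots,h_n(x_{n-1}))$ is an $r'$-homogeneous approximation of $f$ of degree $-1$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} In both cases \eqref{holder} holds, with $\alpha_i=1$ in the Lipschitz case. Order the states so that $r_1\le\dots\le r_n$. If $\xi$ and $\xi'$ differ only in the coordinate $l\ge1$, then \eqref{approx} and \eqref{holder} give
\begin{equation}\label{indep}
|f_i^0(\xi)-f_i^0(\xi')|\le C\liminf_{\lambda\to0^+}\lambda^{\alpha_ir_l-(r_i-1)} .
\end{equation}
The right-hand side vanishes for $l\ge i$. This proves the triangular structure, and the formula for $h_i$ follows from homogeneity.

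Assume that $h_1,\dots,h_{i-1}$ vanish only at $0$. Since $f^0$ is onto, we can solve $f^0(\xi)=\pm e_i$, where $e_i$ is the $i$th basis vector. The first $i-1$ equations give successively $\xi_0=0,\dots,\xi_{i-2}=0$. The next one reads $h_i(\xi_{i-1})=\pm1$. Hence $h_i$ takes both signs, and so vanishes only at $0$. By induction this holds for every $i$. Changing the signs of $x_1,\dots,x_n$ one after the other, where necessary, gives \eqref{hi}.

To prove (ii), let $\tau_i:=r_i'/r_i$. Since
\[
\tau_i=\frac{1+p_ir'_{i-1}}{1+p_ir_{i-1}},
\]
we have $\tau_0>\tau_1>\dots>\tau_n>1$. Fix $i$ and let $\mu:=\lambda^{\tau_{i-1}}$, so that $\mu^{r_i-1}=\lambda^{r_i'-1}$. Then
\[
\Lambda_{r'}\big(\lambda,(\xi_0,\dots,\xi_{i-1},0,\dots,0)\big)=\Lambda_r\big(\mu,(\eta_0,\dots,\eta_{i-1},0,\dots,0)\big),\qquad
\eta_l:=\lambda^{r_l(\tau_l-\tau_{i-1})}\xi_l .
\]
Here $\eta_{i-1}=\xi_{i-1}$, and $\eta_l\to0$ for $l<i-1$. By \eqref{approx}, the value of $\lambda^{1-r_i'}f_i$ at this point tends to $h_i(\xi_{i-1})$, uniformly for bounded $\xi$.

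It remains to restore $\xi_i,\dots,\xi_n$. If $f=f^0$, they do not appear in $f_i$. In the Lipschitz case, $f_l^0$ does depend on $x_{l-1}$, so \eqref{indep} forces $p_l\ge1$ for $l\geq2$. Hence $r_1'<\dots<r_n'$. These coordinates therefore change $f_i$ by $O(\lambda^{r_i'})=o(\lambda^{r_i'-1})$.\hfill$\Box$

\subsection{Small-time stabilization of a perturbed chain}
Let $p_1,\dots,p_N>0$, let $h_1,\dots,h_N$ satisfy \eqref{hi}, and let $w_0>0$ and $w_i:=1+p_iw_{i-1}$. Set $\|z\|:=\max_{0\le i\le N}|z_i|^{1/w_i}$. We consider continuous systems
\begin{equation}\label{chain}
\dot z_i=F_i(z_0,\dots,z_N),\quad 1\le i\le N,
\end{equation}
with control $z_0$, such that
\begin{equation}\label{close}
|F_i(z)-h_i(z_{i-1})|\le\delta\|z\|^{w_i-1}\quad\text{for }\|z\|\le R .
\end{equation}
We call $F$ \emph{feedforward} if each $F_i$ depends only on $z_0,\dots,z_{i-1}$. Fix $m\ge\max w_i$, and let $\sigma$ be the projection of $\R$ onto $[-\varepsilon,\varepsilon]$. Define
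\begin{equation}\label{nested}
\zeta_i:=\{z_i\}^{m/w_i},\qquad s_N:=\zeta_N,\qquad s_i:=\zeta_i+k_{i+1}\sigma(s_{i+1})\quad(0\le i<N).
\end{equation}
The feedback law is defined by $s_0=0$, that is,
\begin{equation}\label{law}
z_0=-\{k_1\sigma(s_1)\}^{w_0/m}.
\end{equation}
The next lemma is a variant of the nested saturation results of \cite{Teel,TT,DQL}. We prove it in the form that we need.

\begin{lemma}\label{lem:chain}
There are gains $k_1,\dots,k_N$ and $\delta>0$, depending only on the $h_i$, the $w_i$ and $m$, with the following property. If \eqref{close} holds and $4k_1\varepsilon\le R^m$, then \eqref{law} makes the origin of \eqref{chain} small-time stable. The origin is also globally asymptotically stable if $F$ is feedforward, or if $R=\varepsilon=\infty$.
\end{lemma}

\noindent\textbf{Proof.} We shall choose $8<k_N\le\dots\le k_1$, starting with $k_N$, and then $\delta:=1/(4k_1)$. Put $k_{N+1}:=0$. Fix $i\geq1$ and a finite $\ell\in(0,\varepsilon]$. Consider a solution on a time interval starting at $t_0$, during which one of the following holds:
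\begin{itemize}
\item[(L)] $|s_l|\le2\ell$ for all $l$;
\item[(G)] $F$ is feedforward, $\ell=\varepsilon$, and $|s_l|\le2\ell$ for $l\le i$.
\end{itemize}
In both cases $|\sigma(s_l)|\le2\ell$ for all $l$. Hence $|s_l|\le2\ell$ implies $|\zeta_l|\le2(1+k_{l+1})\ell\le4k_1\ell$. By \eqref{close} and the choice of $\delta$,
\begin{equation}\label{pert}
|F_l(z)-h_l(z_{l-1})|\le\ell^{(w_l-1)/m} .
\end{equation}
This holds for all $l$ in case (L). If $F$ is feedforward and $\ell=\varepsilon$, it holds as soon as $|s_0|,\dots,|s_{l-1}|\le2\ell$.

If $s_i\ge\ell/4$, then $\zeta_{i-1}=s_{i-1}-k_i\sigma(s_i)\le-(k_i/4-2)\ell$. Therefore
\begin{equation}\label{drive}
\dot z_i\le-A_i\ell^{(w_i-1)/m},\qquad A_i:=\min|h_i(\pm1)|\,(k_i/4-2)^{(w_i-1)/m}-1 .
\end{equation}
The symmetric inequality holds if $s_i\le-\ell/4$. Note that $A_i\to\infty$ as $k_i\to\infty$.

Next, for almost every time, the derivative of $s_i-\zeta_i$ is the sum of the terms $k_{i+1}\cdots k_l\dot\zeta_l$ over those $l>i$ for which $|s_{i+1}|,\dots,|s_l|<\varepsilon$. For such an $l$ we have $|s_0|,\dots,|s_l|\le2\ell$. Since $\dot\zeta_l=(m/w_l)|\zeta_l|^{1-w_l/m}F_l$, the bounds on $\zeta_{l-1}$ and $\zeta_l$, together with \eqref{pert}, give
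\[
\Big|\frac{d}{dt}(s_i-\zeta_i)\Big|\le B_i\ell^{1-1/m}.
\]
The constant $B_i$ depends on $k_{i+1},\dots,k_N$, but not on $k_1,\dots,k_i$.

Suppose that $s_i\ge\ell/4$ during a time $\tau\ell^{1/m}$. By \eqref{drive} and Lemma~\ref{lem:power} with $a:=m/w_i$, the increment of $s_i$ during that time is at most $\ell G(\tau)$, where
\[
G(\tau):=B_i\tau-2^{1-a}(A_i\tau)^a .
\]
Choose $k_i$ so large that $G\le1/4$ on $[0,\infty)$ and $G(1)<-2$. The first inequality, and its counterpart for $s_i\le-\ell/4$, give
\begin{equation}\label{alpha}
|s_i(t)|\le\max(|s_i(t')|,\ell/4)+\ell/4\quad\text{for }t\geq t'\geq t_0 .
\end{equation}
The second shows that $|s_i|$ cannot stay above $\ell/4$ for a time $\ell^{1/m}$. Hence
\begin{equation}\label{beta}
|s_i(t)|\le\ell/2\quad\text{for }t\ge t_0+\ell^{1/m}.
\end{equation}

The function $W:=\max_{i\geq1}|s_i|$ is continuous and vanishes only at the origin. Suppose $W(t_0)\le\ell\le\varepsilon$. As long as (L) holds, \eqref{alpha} gives $W\le5\ell/4$, so (L) holds for all later times. By \eqref{beta}, $W\le\ell/2$ after a time $\ell^{1/m}$. Iterating, we get $W=0$ after a time $\ell^{1/m}/(1-2^{-1/m})$. This proves small-time stability. It also proves global convergence when $R=\varepsilon=\infty$.

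Finally, let $F$ be feedforward and $\varepsilon$ finite. Since $z_0$ is bounded, solutions exist for all positive times. Assume that $|s_l|\le\varepsilon$ for all $l<i$ from some time on, which is true for $i=1$. Then \eqref{drive} holds with $\ell=\varepsilon$, whatever the size of $s_i$. As $s_i-\zeta_i$ is bounded, $|s_i|\le\varepsilon/4$ at some later time. From then on, \eqref{alpha} in case (G) keeps $|s_i|\le\varepsilon/2$. By induction $W\le\varepsilon$ eventually, and the preceding paragraph applies.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorems~\ref{thm:hom} and~\ref{thm:loc}.} In Theorem~\ref{thm:hom}, (a) implies (b) by homogeneity. Each of (d) and (e) implies (c), and (c) implies (a) by Theorem~\ref{thm:brockett}.

Assume (b), or the hypotheses of Theorem~\ref{thm:loc}. Given $j$, choose $r_0'>\max(r_0,j)$ and set
\[
(z_0,\dots,z_{n+j}):=(v,y^{(j-1)},\dots,y,x_1,\dots,x_n),\qquad w:=(r_0'-j,\dots,r_0'-1,r_0',r_1',\dots,r_n').
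\]
For $j=0$, this means $z=(y,x_1,\dots,x_n)$ and $w=r'$. The first $j$ equations of $\Sigma_j$ are $\dot z_i=z_{i-1}$. By Lemma~\ref{lem:structure}(ii), for every $\delta>0$ there is $R>0$ such that \eqref{close} holds. Lemma~\ref{lem:chain} then proves Theorem~\ref{thm:loc}. If $f$ is homogeneous, the system is feedforward by Lemma~\ref{lem:structure}(i). Since $|v|\le(k_1\varepsilon)^{w_0/m}$, we obtain (d) by taking $\varepsilon$ small.

To obtain (e), fix $r_0'>r_0$ and put $F_i(\xi):=\lambda^{1-r_i'}f_i(\Lambda_{r'}(\lambda,\xi))$. This is the system $\Sigma_0$ after a diagonal change of coordinates and a change of time unit, and it is still $r$-homogeneous. For $\lambda$ small, it satisfies \eqref{close} with $w=r$ on $\{\|\xi\|=1\}$, hence everywhere. Lemma~\ref{lem:chain} with $\varepsilon=\infty$ gives (e), with $l=m/r_0$.\hfill$\Box$

\subsection{Sharpness of the H\"older threshold}
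\begin{proposition}\label{prop:holder}
Let $r_0>0$, $1<r_1<\dots<r_n$ and $p_i:=(r_i-1)/r_{i-1}$. For $c>0$ small enough, consider
\begin{equation}\label{critical}
\dot x_i=\{x_{i-1}\}^{p_i}\quad(1\le i<n),\qquad \dot x_n=\{x_{n-1}\}^{p_n}+c\{x_n\}^{1-1/r_n}.
\end{equation}
If $j<r_0$, then $\Sigma_j$ is small-time stabilizable. If $j\ge r_0$, no feedback law makes its origin Lyapunov stable.
\end{proposition}

\begin{remark}
System \eqref{critical} is $r$-homogeneous of degree $-1$ and onto. It satisfies \eqref{holder}, except that $\alpha_n=1-1/r_n$.
\end{remark}

\noindent\textbf{Proof.} For each of the finitely many $j<r_0$, Lemma~\ref{lem:chain} applies with $w_0=r_0-j$ and $R=\infty$, provided that $c\le\delta$.

Let $j\ge r_0$. Choose $\beta>0$ with $c\beta^{1-1/r_n}>2r_n\beta$, and $\theta>0$ with $\theta^{p_1\cdots p_n}\le r_n\beta$. Given a feedback law, take a ball of radius less than $\beta$, centered at the origin, on which $|v|\le\theta$. Start with $x_n>0$ and all the other coordinates zero, and suppose that the solution stays in the ball for $t\in[0,1]$. Then $|y|\le\theta t^{r_0}$, and by induction $|x_i|\le\theta^{p_1\cdots p_i}t^{r_i}$ for $i<n$. Thus
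\[
\dot x_n\ge c\{x_n\}^{1-1/r_n}-r_n\beta t^{r_n-1}.
\]
At a first time when $x_n=\beta t^{r_n}$, we would have $\dot x_n>r_n\beta t^{r_n-1}$, which is impossible. Hence $x_n(1)>\beta$, a contradiction.\hfill$\Box$

\section{Small-time stabilization of a planar polynomial system}\label{sec:planar}
In Theorem~\ref{thm:loc}, one might hope to replace the surjectivity of the approximation by the small-time stabilizability of $\Sigma_0$ itself. We now show that every finite number of integrators can then be the maximum. Let $q\ge2$ be even, let $p>q$ be odd, and consider
\begin{equation}\label{planar}
\dot x_1=y,\qquad \dot x_2=x_2+x_1^q+y^p .
\end{equation}
This system has the homogeneous approximation $(y,x_1^q+y^p)$ of degree $-1$, in which $y$ has weight $r_*:=q/(p-q)$. The approximation is not onto.

\begin{theorem}\label{thm:planar}
For system \eqref{planar}, the following hold.
\begin{itemize}
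\item[(i)] If $j(p-q)<q-1$, then $\Sigma_j$ is small-time stabilizable.
\item[(ii)] If $j(p-q)\ge q$, there is $\eta>0$ such that no trajectory of $\Sigma_j$ with $x_2(0)>0$ satisfies $|X|+|v|\le\eta$ on $[0,\infty)$. In particular, no feedback law makes the origin Lyapunov stable.
\end{itemize}
\end{theorem}

The theorem does not decide the case $j(p-q)=q-1$. That case does not arise in the following consequence.

\begin{corollary}\label{cor:k}
Let $k\ge0$, let $q$ be the even element of $\{3k+2,3k+3\}$, and let $p:=q+3$. Then $\Sigma_j$ is small-time stabilizable if and only if $j\le k$. This is exactly the condition $j<r_*$, that is, \eqref{bound} for the homogeneous approximation.
\end{corollary}

\begin{remark}
Two states are necessary for an analytic example. Let $n=1$, let $f$ be analytic, and let $\Sigma_0$ be small-time stabilizable. If $f(0,\cdot)$ had a constant sign near $0$, say nonnegative, then $\dot x\ge-C|x|$, and positive states could not reach $0$. Hence $f(0,y)=cy^d+o(y^d)$ with $c\ne0$ and $d$ odd. Theorem~\ref{thm:loc} applies with $f^0=cy^d$, so any number of integrators can be added.
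\end{remark}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:planar}(ii).} Apply Lemma~\ref{lem:GN} to $x_1$ on $[i,i+1]$, for $i\in\mathbb N$. Since $p\ge q(j+1)/j$, we get
\[
\int_i^{i+1}|y|^p\,dt\le C\eta^{p-q}\int_i^{i+1}x_1^q\,dt .
\]
If $eC\eta^{p-q}\le1$, it follows that
\[
x_2(i+1)=e\,x_2(i)+\int_i^{i+1}e^{i+1-t}(x_1^q+y^p)\,dt\ge e\,x_2(i).
\]
So $x_2$ is unbounded, a contradiction.\hfill$\Box$

\medskip
The rest of the section proves (i). We use the weights
\[
r_0:=\frac{q-1}{p-q},\qquad r_1:=r_0+1,\qquad r_2:=pr_0+1=qr_1 ,
\]
for which both $x_2$ and $x_1^q$ are of higher order than $y^p$. Since $j<r_0$, we can choose $1<a<b\le2$ with $jb<r_0$. Let $\gamma:=(a-1)/r_2$. Fix $m>r_2$ and let $\rho(x):=(|x_1|^{m/r_1}+|x_2|^{m/r_2})^{1/m}$. All estimates are made near the origin, and $C$, $c$ denote positive constants.

\subsection{A feedback law for the planar system}
The trajectories will spiral around the origin, and $y$ will change sign on the curve $x_2=4\{x_1\}^q$. A trajectory that simply slowed down near this curve could slide along it. To prevent this, we attach to the curve a fine comb, on whose teeth $y=0$.

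Let $z:=4\{x_1\}^q$ and $u:=|z|$. Then $z':=dz/dx_1=D(u)$, where $D(u):=4q(u/4)^{1-1/q}$. On $H:=\{x\neq0:\ x_2\ge z\}$, let
\[
L:=x_2+4\max(-z,0),\qquad N:=\max(|x_2|,u).
\]
On $H$ we have $N\le L\le5N$, and $L\ge3u$ if $z\le0$. Choose a smooth function $\Theta:\R\to[1/2,5]$ equal to $5$ on $(-\infty,0]$ and to $1/2$ on $[1/2,\infty)$. The function
\[
A:=\big(\Theta(z/L)\,D(L/2)\big)^{1/(p-1)}
\]
is positive, of class $C^{q-1}$, and homogeneous of degree $r_0$. It satisfies
\begin{equation}\label{slopes}
A^{p-1}\ge5z'\ \text{ if }z\le0,\qquad A^{p-1}\le z'/2\ \text{ if }z\le x_2\le2z,\qquad A^p\ge cL^{1-1/r_2}.
\end{equation}

Near the curve we use the coordinates
\[
s:=\frac{x_2-z}{\omega},\qquad \psi:=-\frac{u^{-\gamma}}{\gamma},\qquad\text{where }\omega:=u^{1+\gamma},
\]
with $s:=\infty$ when $u=0$. Note that $d\psi=du/\omega$. Let $\chi(s,\psi)\in[0,1]$ be smooth and $2$-periodic in $\psi$, with
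\begin{gather*}
\chi=0\ \text{ if }s\le\tfrac12,\qquad \chi=1\ \text{ if }s\ge3,\\
\chi=1\ \text{ if }s\ge1,\ \psi\in[0,1]\ \text{ (a gap)},\qquad
\chi=0\ \text{ if }s\le2,\ \psi\in[\tfrac54,\tfrac32]\ \text{ (a tooth)}.
\end{gather*}
Define
\begin{equation}\label{comb}
\bar y:=-\chi(s,\psi)A\ \text{ on }H,\qquad \bar y(-x):=-\bar y(x),\qquad \bar y(0):=0 .
\end{equation}
This function vanishes in a neighborhood of each nonzero point of the curve. It is therefore of class $C^{q-1}$ outside the origin, and it is continuous at the origin.

\begin{lemma}\label{lem:comb}
The feedback law \eqref{comb} makes the origin of \eqref{planar} small-time stable. Moreover, small solutions satisfy $\rho(x(t))\le C\rho(x(0))$ for $t\geq0$.
\end{lemma}

\noindent\textbf{Proof.} Write $\dot x_2=g+y^p$. We use only $|g-x_2|\le u/4$, a property preserved by $x\mapsto-x$. So it suffices to follow one passage through $H$, starting with $L=L_0$. We work where $\omega'(u)\le1/20$, so that $\omega\le u/20$. In $H$ we have $y\le0$ and, for $u>0$,
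\begin{equation}\label{sdot}
\dot s=\frac{g-|y|^p}{\omega}+|\dot\psi|-s\omega'\dot\psi,\qquad |\dot\psi|=\frac{z'|y|}{\omega}.
\end{equation}
We divide $H$ into three regions.

\emph{The region $z>0$, $s\le3$.} Here $\dot\psi\le0$, $g\ge3u/4$ and $x_2\le1.15\,u$. By \eqref{slopes} and \eqref{sdot},
\[
\dot s\ge\tfrac34u^{-\gamma}+\tfrac12|\dot\psi| .
\]
Thus $u$ is nonincreasing and stays away from $0$. The solution leaves through $s=3$ within a time $4L_0^\gamma$, with $L\le1.15\,L_0$. It cannot come back through this boundary.

\emph{The region $s>3$.} Here $|y|=A$. By \eqref{slopes}, for $L$ small,
\[
\dot L=g-A^p+4z'A\,\mathbf 1_{z<0}\le2L-A^p/5\le-cL^{1-1/r_2}.
\]
Within a time $CL_0^{1/r_2}$, the solution reaches the origin or enters the third region.

\emph{The region $z<0$, $s\le3$.} Here $\dot\psi\ge0$ and $g\le-u/2$. By \eqref{slopes} and \eqref{sdot},
\begin{equation}\label{incoming}
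\dot s\le-\tfrac12u^{-\gamma}+\dot\psi\ \text{ always},\qquad
\dot s\le-\tfrac12u^{-\gamma}-4\dot\psi\ \text{ when }\chi=1 .
\end{equation}
In particular, the solution cannot leave through $s=3$.

We claim that $\psi$ increases by less than $4$ in this region. Otherwise $\psi$ runs through an interval $[2i,2i+3/2]$ with $i\in\mathbb Z$. While $\psi\in[2i,2i+1]$, the second inequality in \eqref{incoming} applies whenever $s\ge1$. Hence $s\le1$ when $\psi$ reaches $2i+1$. The first inequality then gives $s\le3/2$ until $\psi=2i+3/2$. So $\chi=0$, and hence $\dot\psi=0$, whenever $\psi\in[2i+5/4,2i+3/2]$. Thus $\psi$ cannot cross this interval, which proves the claim.

Since $d\log u/d\psi=\omega/u\le1/20$, the quantity $u$ grows by a factor at most $e^{1/5}$. Integrating the first inequality in \eqref{incoming} gives $\int u^{-\gamma}dt\le14$. The solution therefore reaches $s=0$ within a time $CL_0^\gamma$, and crosses transversally into $-H$. At that point
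\[
N=u\le e^{1/5}\cdot1.15\,L_0/3<L_0/2 .
\]

To summarize, a passage lasts at most $CL_0^\gamma$ and keeps $N\le2L_0$. It ends either at the origin, or at a point from which the next passage starts with $L=N<L_0/2$. The durations are summable, so the solution reaches the origin within a time $CL_0^\gamma$, with $\rho\le C\rho(x(0))$ on the way. Applying this last bound from times just after a supposed departure shows that no solution leaves the origin.\hfill$\Box$

\subsection{Adding the integrators}
The stability in Lemma~\ref{lem:comb} rests on higher-order terms, so we make the cascade track $\bar y$ exactly. Let $1\le j<r_0$, and note that $j<q-1$. Define
\[
Y_0:=\bar y,\qquad Y_{i+1}:=\nabla Y_i\cdot f(x,\bar y(x))\quad(0\le i<j),
\]
with $Y_i(0):=0$.

The functions $s$ and $\psi$ are homogeneous of degree $-(a-1)$. The derivatives of $\chi$ are bounded and are supported in $s\le3$, where $u$ is comparable to $\rho^{r_2}$. Hence
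\[
|\partial^\alpha\bar y|\le C\rho^{\,r_0-\alpha_1r_1-\alpha_2r_2-(a-1)|\alpha|}\quad\text{for }|\alpha|\le j .
\]
The same bound holds for $f_l(x,\bar y(x))$, with $r_0$ replaced by $r_l-1$. By the Leibniz rule,
\begin{equation}\label{symbol}
|Y_i|\le C\rho^{r_0-ia}\quad(i\le j),\qquad |\partial_lY_i|\le C\rho^{r_0-(i+1)a+1-r_l}\quad(i<j).
\end{equation}
In particular $Y_0,\dots,Y_j$ are continuous.

On $\R^j$, give the coordinate $e_i$, $0\le i<j$, the weight $r_0-ib$. Lemma~\ref{lem:chain}, with $\varepsilon=\infty$ and all weights divided by $b$, provides a continuous function $\phi$, homogeneous of degree $r_0-jb>0$, for which
\[
\Phi(e):=(e_1,\dots,e_{j-1},\phi(e))
\]
is asymptotically stable. This vector field is continuous and homogeneous of degree $-b$. By Rosier's theorem \cite{Rosier}, it has a positive definite $C^1$ strict Lyapunov function $U$, homogeneous of degree $m$. With $\nu:=U^{1/m}$, homogeneity gives
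\begin{equation}\label{lyap}
\nabla U\cdot\Phi\le-c\nu^{m-b},\qquad |\partial_iU|\le C\nu^{m-r_0+ib}.
\end{equation}
Let $\mathbf y:=(y,\dots,y^{(j-1)})$ and $e:=\mathbf y-(Y_0(x),\dots,Y_{j-1}(x))$. Our feedback law for $\Sigma_j$ is
\begin{equation}\label{track}
v:=Y_j(x)+\phi(e).
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:planar}(i).} The case $j=0$ is Lemma~\ref{lem:comb}. For $j\geq1$ we use \eqref{track}. Let $K\geq1$ be large and let $\mathcal C:=\{\nu(\mathbf y)\le K\rho(x)\}$.

Outside $\mathcal C$, write $\nu=\nu(\mathbf y)\leq1$. By \eqref{symbol}, $|Y_i|\le CK^{-(r_0-ja)}\nu^{r_0-ib}$ for $i\le j$. Since $\phi$ is homogeneous and uniformly continuous on compact sets,
\[
|v-\phi(\mathbf y)|\le\theta(K)\,\nu^{r_0-jb},\qquad \theta(K)\to0\text{ as }K\to\infty .
\]
Fix $K$ so large that \eqref{lyap} gives $\frac d{dt}U(\mathbf y)\le-\frac c2\nu^{m-b}$ outside $\mathcal C$. There we also have $|f_l|\le C\nu^{r_l-1}$, so $|\frac d{dt}\rho^m|\le C\nu^{m-1}$. As $b>1$, the function $U(\mathbf y)-K^m\rho^m$ decreases outside $\mathcal C$ when $\nu$ is small. Hence, near the origin, solutions cannot leave $\mathcal C$. A solution starting outside $\mathcal C$ enters it within a time $C\nu(\mathbf y(0))^b$. Until then $\nu(\mathbf y)$ decreases and $\rho\le\nu(\mathbf y)/K$.

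In $\mathcal C\setminus\{0\}$ we have $x\ne0$, $|y|\le C\rho^{r_0}$ and $|\dot\rho|\le C$. Moreover $\mu:=\nu(e)\le C\rho$. The error satisfies
\[
\dot e=\Phi(e)-d,\qquad d_i:=\nabla Y_i\cdot\big(f(x,y)-f(x,\bar y)\big).
\]
From \eqref{planar} we have $|f_l(x,y)-f_l(x,\bar y)|\le C\rho^{r_l-1-r_0}|e_0|$. Together with \eqref{symbol}, this gives
\[
|d_i|\le C\rho^{-(i+1)a}\mu^{r_0}\le C\rho^{b-a}\mu^{r_0-(i+1)b}.
\]
Since $b>a$, \eqref{lyap} yields $\frac d{dt}U(e)\le-\frac c2\mu^{m-b}$ for $\rho$ small.

Let $\rho_0>0$ be the value of $\rho$ at a time when the solution lies in $\mathcal C$. Then $e$ vanishes within a time $C\rho_0^b$. During that time $\rho$ stays in $[\rho_0/2,2\rho_0]$, because $|\dot\rho|\le C$ and $b>1$. Afterwards $e=0$ as long as $x\neq0$, so $y=\bar y(x)$ and Lemma~\ref{lem:comb} applies. The full state vanishes together with $x$, since it stays in $\mathcal C$.

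Every small solution therefore reaches the origin, in a time which tends to $0$ with the initial state. Until then, $\rho+\nu(\mathbf y)$ stays below a constant multiple of its initial value. As in Lemma~\ref{lem:comb}, this bound prevents solutions from leaving the origin.\hfill$\Box$

\section*{Conclusion}
For homogeneous scalar-input systems of negative degree satisfying \eqref{holder}, Brockett's condition decides small-time stabilizability, whatever the number of integrators. The bound \eqref{bound} of homogeneous backstepping is nevertheless exact for \eqref{critical} and for the polynomial systems of Corollary~\ref{cor:k}. We have not settled the case $j(p-q)=q-1$ of \eqref{planar}. Nor do we know whether the bound can be removed for Lipschitz, homogeneously stabilizable systems with several inputs.

\appendix[Two classical inequalities]
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
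\setcounter{lemma}{0}

\begin{lemma}\label{lem:power}
If $a\ge1$ and $t\ge t'$, then $\{t\}^a-\{t'\}^a\ge2^{1-a}(t-t')^a$.
\end{lemma}

\noindent\textbf{Proof.} The left-hand side is the integral of $a|\cdot|^{a-1}$ over $[t',t]$. Among intervals of a given length, this integral is smallest for the one centered at $0$.\hfill$\Box$

\begin{lemma}[Gagliardo--Nirenberg \cite{Nirenberg}]\label{lem:GN}
Let $j\ge1$ be an integer, $q\geq1$ and $p\ge q(j+1)/j$. There is $C>0$ such that every $g\in W^{j+1,\infty}(0,1)$ satisfies
\[
\int_0^1|g'|^p\,dt\le C\|g\|_{W^{j+1,\infty}}^{p-q}\int_0^1|g|^q\,dt .
\]
\end{lemma}

\noindent\textbf{Proof.} For $p_0:=q(j+1)/j$, this is the interpolation inequality
\[
\|g'\|_{L^{p_0}}\le C\|g\|_{W^{j+1,\infty}}^{1/(j+1)}\|g\|_{L^q}^{j/(j+1)}
\]
of \cite{Nirenberg}, raised to the power $p_0$. For $p>p_0$, use $|g'|^p\le\|g'\|_{L^\infty}^{p-p_0}|g'|^{p_0}$.\hfill$\Box$

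\end{document}
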